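# Private Convex Learning when Examples Have Several Owners

Claude

*Autonomous unpublished manuscript*

**Abstract.** User-level differential privacy is well understood when every training example belongs to one user. We consider the multi-attribution model, in which a hypergraph assigns several owners to each example. For every hypergraph, we determine the minimax excess risk of Lipschitz convex learning, up to constant factors in the risk and logarithmic factors in the privacy parameter. For independent data, the rate is the value of a convex program over example weights. On regular hypergraphs of degree $m$, its privacy term is $\sqrt m$ times smaller than that of contribution bounding, the existing method. For worst-case data, contribution bounding is near-optimal. Under a sparse learning parity with noise assumption, no polynomial-time algorithm attains the independent-data rate, even in one dimension with three owners per example.

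## 1 Introduction

An email concerns its sender and its recipients, and a photograph concerns everyone in it. A privacy guarantee for one person should therefore cover every example in which that person appears. Ganesh et al. [3] formalized this as *fixed-graph multi-attribution* differential privacy (DP). Their algorithms use *contribution bounding*: select examples so that no user owns too many, then add noise proportional to the largest contribution.

When owners do not overlap, one can do better. The $m$ centered gradients of a user typically sum to a vector of length about $\sqrt m$, and optimal algorithms calibrate their noise to this length [4, 5, 6]. They treat each user's data as one independent record. With shared examples, a change to one user alters the records of many others, and the argument fails. To our knowledge, the optimal error in the multi-attribution model has remained open, as has the optimality of contribution bounding.

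### 1.1 Our Contribution and Problem Description

We start from an idea of Chaudhuri and Courtade [1]. For mean estimation with unequal privacy demands, they weight the data by a program that balances statistical error against the sensitivity of the most exposed user. They then show that the program also gives a lower bound. In our problem all users have the same demand, but shared ownership makes the examples unequally expensive.

Let $S_u$ be the set of examples owned by user $u$. For independent data in dimension $d$, we show that the right program is

$$
R(\epsilon)=1\wedge\min\Big\{\|w\|_2+\frac{\sqrt d}{\epsilon}\max_u\|w_{S_u}\|_2\ :\ w\in\Delta_N,\ \max_u\|w_{S_u}\|_1\le\epsilon\Big\},\tag{1}
$$

with $R(\epsilon)=1$ if the program is infeasible. We prove three results.

- For worst-case data, the rate is the largest fraction of examples that $\sqrt d/\epsilon$ users own together (Theorem 1).
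- For independent data, (1) is the minimax rate for every hypergraph, up to logarithmic factors in $\epsilon$ (Theorem 2). We assume nothing about degrees, overlaps or smoothness.
- Under a cryptographic assumption, the second rate cannot be attained in polynomial time (Theorem 3).

*Organization:* Section 2 defines the problem and Section 3 gives the algorithm. Section 4 evaluates (1) on examples, and Section 5 states the theorems. Discussion and open questions follow. Proofs are in the appendices.

### 1.2 Related Work

For $n$ disjoint users with $m$ examples each, the rate $1/\sqrt{nm}+\sqrt d/(\epsilon n\sqrt m)$ was developed by Levy et al. [4], Ghazi et al. [5] and others. Asi and Liu [6] attain it efficiently without smoothness, and Lowy [7] treats heavy tails. Mean estimation with disjoint users of unequal sizes is studied in [8, 9]. Truncated and weighted contributions appear in [10, 11]. The weighting program for independent data with unequal privacy demands is analyzed in [2].

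Among overlapping structures, the closest known case is node-private estimation of the Erdős–Rényi parameter [12, 13, 14]. In our terms, this is a scalar problem on the complete graph, and the square-root gain is known there.

Several ingredients are borrowed. Lipschitz extension and stability under deletion are established privacy tools [5, 15, 16]. We use random rotations as in [4], a sparse-vector test inside gradient descent as in [6], and the stability argument of Bassily et al. [17]. Our lower bounds build on fingerprinting [18, 19]. Georgiev and Hopkins [20] used group privacy to derive computational gaps for other problems.

The new steps are a reweighting that absorbs the deletion of overlapping users, the stable gradient estimate built from it, a fingerprinting attack directed by the dual of (1), and the reduction behind Theorem 3.

## 2 Problem Definition

### 2.1 Notation

There are $N$ examples and $n$ users. The hypergraph is $H=(S_1,\dots,S_n)$ with $S_u\subseteq[N]$. Let $r\ge1$ be the largest number of owners of an example. For $T\subseteq[n]$, put $S_T=\bigcup_{u\in T}S_u$.

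The probability simplex is $\Delta_N$. We write $w_S$ for $w$ with the entries outside $S$ set to zero, and $w(S)=\sum_{e\in S}w_e$. Define

$$a(w)=\max_u w(S_u),\qquad b(w)=\max_u\|w_{S_u}\|_2 .$$

The symbols $\lesssim$ and $\simeq$ hide universal constants. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

### 2.2 Problem Definition

**Definition 1 (Fixed-graph DP [3]).** Datasets $x,x'\in\mathcal X^N$ are *neighbors* if they agree outside $S_u$ for some $u$. A mechanism $M$ is *private* if
$$\mathbb P\{M(x)\in A\}\le e^\epsilon\,\mathbb P\{M(x')\in A\}+\delta$$
for all neighbors and all measurable $A$.

An *instance* consists of a nonempty closed convex subset $\Theta$ of the unit ball of $\mathbb R^d$ and a loss $f:\Theta\times\mathcal X\to\mathbb R$. The loss is convex in $\theta$ and has a measurable choice of subgradient satisfying $\|\nabla f\|_2\le1$. Every excess risk is thus at most $2$.

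**Definition 2 (Minimax Rates).** Below, $M$ ranges over private mechanisms with values in $\Theta$.

(A) **Correlated setting.** With $F_x(\theta)=\frac1N\sum_e f(\theta,x_e)$,
$$\mathcal E_c=\sup_{\text{instance}}\ \inf_M\ \sup_x\ \mathbb E\big[F_x(M(x))-\min_\Theta F_x\big].$$

(B) **Independent setting.** With $F_P(\theta)=\mathbb E_{X\sim P}f(\theta,X)$,
$$\mathcal E_{iid}=\sup_{\text{instance}}\ \inf_M\ \sup_P\ \mathbb E_{X\sim P^N}\big[F_P(M(X))-\min_\Theta F_P\big].$$

### 2.3 Modeling Choice & Motivation

The two settings parallel those of [1]. In the first, the content of an example may depend arbitrarily on who owns it. In the second, it does not depend on ownership. In both, $H$ is public and privacy must hold for all datasets.

## 3 Algorithm Description

Set
$$L=\ln(16ndN^4/\delta),\qquad k=\lceil320L/\epsilon\rceil .$$
The algorithm receives weights $w\in\Delta_N$ and a number $\beta>0$ such that
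$$\|w\|_\infty\le\tfrac12,\qquad a(w)\le\tfrac1{16k},\qquad b(w)\le\beta.\tag2$$
We obtain these by solving (1) at a slightly smaller privacy level. The other parameters are
$$J=N^2,\quad h=\sqrt{2L/d},\quad \eta=24h\beta\sqrt L,\quad \sigma=576\beta L^{3/2}\sqrt J/\epsilon,$$
$$\alpha=\|w\|_2+\sigma\sqrt{d/J},\qquad\gamma=1/(J\alpha).$$

*Reweighting after deletions.* We learn from the heavily weighted examples and keep the light ones in reserve. Sort the examples by decreasing weight, and let $I$ be the shortest prefix with $w(I)\ge1/4$. Put $w^\emptyset=w_I/w(I)$. For $|T|\le2k$, define

$$w^T=(w^\emptyset)_{[N]\setminus S_T}+w^\emptyset(S_T)\,\frac{w_{I^c\setminus S_T}}{w(I^c\setminus S_T)} .$$

**Lemma 1 (Reweighting).** For $|T|\le2k$, the vector $w^T$ lies in $\Delta_N$ and vanishes on $S_T$. Moreover, $w^\emptyset\le4w$ entrywise and
$$\|w^T-w^\emptyset\|_2\le12\beta\sqrt{|T|}.$$

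*A stable weighted mean.* For a matrix $Z$ with rows $Z_1,\dots,Z_N\in\mathbb R^d$, let $g_T(Z)=\sum_ew^T_eZ_e$. Define $\hat g(Z)$ coordinatewise by

$$\hat g(Z)_j=\min_{|T|\le k}V_j(T),\qquad V_j(T)=3\eta|T|+\max_{T'\supseteq T,\ |T'|\le2k}\big(g_{T'}(Z)_j-\eta|T'|\big).$$

Call $T_0\subseteq[n]$ a *witness* for $Z$ if some $c\in\mathbb R^d$ satisfies
$$\|g_T(Z)-c\|_\infty\le\eta|T|\quad\text{for all }T\supseteq T_0\text{ with }|T|\le2k.$$
The *defect* $\operatorname{def}(Z)$ is the smallest size of a witness, or $k$ if there is no smaller witness.

**Lemma 2 (Stable Mean).** Let $Z,Z'$ agree in all rows outside $S_u$.

1. $|\operatorname{def}(Z)-\operatorname{def}(Z')|\le1$.
2. If $\operatorname{def}(Z)=0$, then $\hat g(Z)=g_\emptyset(Z)$.
3. If $\operatorname{def}(Z)\le k/10$, then $\|\hat g(Z)-\hat g(Z')\|_\infty\le3\eta$.

**Algorithm 1: Reweighted Private Descent (RPD)**

Fix $\theta_1\in\Theta$ and draw $\nu_0\sim\mathrm{Lap}(4/\epsilon)$. For $t=1,\dots,J$:

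1. Draw a uniformly random orthogonal matrix $O_t$. Let row $e$ of $Z^t$ be $O_t\nabla f(\theta_t,x_e)$, with each entry clipped to $[-h,h]$.
2. Draw $\nu_t\sim\mathrm{Lap}(8/\epsilon)$. If $\operatorname{def}(Z^t)+\nu_t\ge k/20+\nu_0$, stop and return $\theta_1$.
3. Draw $\zeta_t\sim\mathcal N(0,I_d)$ and set $y_t=O_t^\top\hat g(Z^t)+\sigma\zeta_t$.
4. Let $\theta_{t+1}$ be the projection of $\theta_t-\gamma y_t$ onto $\Theta$.

Return $\bar\theta=\frac1J\sum_{t\le J}\theta_t$.

**Lemma 3 (Privacy Guarantee).** RPD is private in the sense of Definition 1.

Lemmas 1–3 are proved in Appendix B.

## 4 Representative Examples

Contribution bounding with weights $w$ calibrates its noise to $a(w)$. Up to logarithms, its guarantee is $\|w\|_2+\sqrt d\,a(w)/\epsilon$.

*Regular hypergraphs.* Suppose every example has $r$ owners and every user owns $m$ examples, so that $nm=rN$. Then $\sum_uw(S_u)=r$ and $\sum_u\|w_{S_u}\|_2^2=r\|w\|_2^2$. Uniform weights therefore minimize $\|w\|_2$, $a(w)$ and $b(w)$ simultaneously. For $n\ge r/\epsilon$,

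$$R(\epsilon)=1\wedge\Big(\frac1{\sqrt N}+\frac{\sqrt{dm}}{\epsilon N}\Big).$$

The privacy term of contribution bounding is at least $\sqrt d\,m/(\epsilon N)$ for every choice of weights.

*The complete graph.* Here the rate is $1/n+\sqrt d/(\epsilon n^{3/2})$, against $1/n+\sqrt d/(\epsilon n)$ for contribution bounding. At $d=n^2$ and $\epsilon=1$, the first is of order $n^{-1/2}$ and the second is trivial. One could instead split the users into groups of size $s$, keep the edges inside groups, and apply the guarantee of [6]. This gives $n/s$ disjoint users with about $s^2$ examples each, and the privacy term is again $\sqrt d/(\epsilon n)$.

*A hub.* Suppose one user owns all but $N_0$ examples, and each remaining example has its own single owner. For $\epsilon\le1/2$, the constraint in (1) puts at least half of the weight outside the hub. Hence $R(\epsilon)\simeq1\wedge(N_0^{-1/2}+\sqrt d/(\epsilon N_0))$, however large $N$ is. Without the constraint, the program would tend to zero as $N$ grows.

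## 5 Performance Analysis

### 5.1 Minimax Optimality in the Correlated Regime

Let $k_0=\lfloor\sqrt d/\epsilon\rfloor$ and $\operatorname{cov}=\max_{|T|\le k_0}|S_T|/N$.

**Theorem 1 (Correlated Setting).** For every $H$ and $d$, and every $\delta\le\epsilon/(1000\sqrt{Nd})$,
$$\operatorname{cov}\ \lesssim\ \mathcal E_c\ \lesssim\ \sqrt{\ln(1/\delta)}\,\operatorname{cov}.$$
Contribution bounding attains the upper bound.

The proof is in Appendix E. As in the correlated setting of [1], it suffices to discard the most expensive examples.

### 5.2 Minimax Optimality in the Independent Regime

Let $\kappa=r\wedge(1+\ln N)$. The following is our main result.

**Theorem 2 (Independent Setting).** For every $H$ and $d$, and every $\delta\le\epsilon/(1000\sqrt{Nd})$,

$$\frac1{300}\,R(2\kappa\epsilon)\ \le\ \mathcal E_{iid}\ \le\ 70\,R\Big(\frac{\epsilon}{6000L^{3/2}}\Big).$$

More precisely, for any $\delta\le1/2$ and any $w,\beta$ satisfying (2), the expected excess risk of RPD is at most
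$$70\Big(\|w\|_2+\frac{576L^{3/2}\sqrt d\,\beta}{\epsilon}\Big).\tag3$$

The proof is in Appendices C and D. We place the logarithms on $\epsilon$ because $R$ can jump where (1) becomes infeasible. If a minimizer at level $2\kappa\epsilon$ is still feasible at the smaller level, the two bounds differ by a factor $O(\kappa L^{3/2})$. For regular hypergraphs, this holds once $n\ge6000\,rL^{3/2}/\epsilon$.

### 5.3 A Computational Barrier

We use the following form of sparse learning parity with noise. Given $\lambda$, let $q$ be the least prime with $q\ge\ln^2\lambda$, and let $N=\lceil\lambda^{5/4}\rceil$. Each of $N$ independent samples consists of three distinct uniform indices $i_1,i_2,i_3\in[\lambda]$, three independent uniform nonzero coefficients $\chi_1,\chi_2,\chi_3\in\mathbb F_q$, and a label $y\in\mathbb F_q$.

- In the *null* case, the labels are uniform.
- In the *planted* case, there is a uniform secret $s\in\mathbb F_q^\lambda$. Each label is set to $\sum_j\chi_js_{i_j}$ with probability $1/2$ and is uniform otherwise.

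**Assumption (Sparse LPN).** No randomized polynomial-time algorithm distinguishes the two cases with advantage at least $1/2$ for all large $\lambda$.

Assumptions of this kind go back to Alekhnovich [21] and are used over larger fields in [22]. The known polynomial-time attacks need about $\lambda^{3/2}$ samples.

**Theorem 3 (Computational Gap).** Assume Sparse LPN. Let $M$ be a polynomial-time algorithm that receives $H,\epsilon,\delta$, the instance and the data, and is always private. For infinitely many $N$, there are a hypergraph with three owners per example and a one-dimensional linear loss on binary data with the following property. For some $\epsilon\simeq N^{-4/5}$ and $\delta=N^{-3}$,
$$\mathcal E_{iid}\lesssim N^{-1/10}\sqrt{\ln N},$$
while $M$ has expected excess risk $\gtrsim(\ln N)^{-6}$ on some distribution.

The proof is in Appendix F.

## 6 Extended Discussion

*Running time:* RPD enumerates sets of at most $2k$ users. It takes $(n+1)^{O(L/\epsilon)}\operatorname{poly}(N,d)$ arithmetic operations and oracle calls. This is quasi-polynomial for constant $\epsilon$ and inverse-polynomial $\delta$. Under Sparse LPN, Theorem 3 rules out a running time that is also polynomial in $1/\epsilon$. No such barrier exists for disjoint users of equal size [6].

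*The two norms:* The $\ell_2$ norm of a user's weights determines the noise. The $\ell_1$ norm enters only through a constraint, which prevents a few users from owning most of the weight. When each user owns one example, both terms reduce to the $\|w\|_\infty$ term of [1, 2].

## 7 Future Work

We have not determined the exact logarithmic factors or the rate under pure DP. Theorem 3 uses three owners per example and small $\epsilon$. Polynomial-time optimal algorithms may therefore still exist for general graphs, or for constant $\epsilon$.

## Appendix A: Standard Facts

**(F1) Group privacy.** Suppose $x,x'$ agree outside $S_T$ and $|T|\le1/\epsilon$. Changing one user at a time gives
$$\mathbb P\{M(x')\in A\}\le e\big(\mathbb P\{M(x)\in A\}+\delta/\epsilon\big).$$

**(F2) Sparse vector [23, Theorem 3.23].** Compare a sequence of queries with a threshold, using query noise $\mathrm{Lap}(8/\epsilon)$ and threshold noise $\mathrm{Lap}(4/\epsilon)$. Stop at the first exceedance. If every query value changes by at most $1$, the probability of each stopping pattern changes by a factor of at most $e^{\epsilon/2}$.

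**(F3) Vector Hoeffding inequality [24].** Independent centered vectors with $\|\xi_i\|_2\le c_i$ satisfy
$$\mathbb P\Big\{\Big\|\sum_i\xi_i\Big\|_2\ge s\Big\}\le2\exp\Big(-\frac{s^2}{2\sum_ic_i^2}\Big).$$

**(F4) Spherical caps.** A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $h$ in absolute value with probability at most $2e^{-dh^2/2}$.

**(F5) Rounding covers.** Suppose a set of examples has a fractional cover by the sets $S_u$ of total weight $W$. Then it has a cover by at most $\kappa W$ of them. The factor $1+\ln N$ is from [25]. The factor $r$ follows by keeping the sets of weight at least $1/r$.

## Appendix B: Proofs of Lemmas 1–3

**Proof of Lemma 1.** Since $\|w\|_\infty\le1/2$, we have $1/4\le w(I)<3/4$. Also $w(S_T)\le2k\,a(w)\le1/8$, so $w(I^c\setminus S_T)\ge1/8$. This proves everything except the norm bound.

Let $\tau=\min_{e\in I}w_e>0$, $\pi=w^\emptyset(S_T)$ and $s=\|(w^\emptyset)_{S_T}\|_2$. Then
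$$s^2\le16\sum_{u\in T}\|w_{S_u}\|_2^2\le16\beta^2|T|.\tag4$$
The nonzero entries of $w^\emptyset$ are at least $\tau$, so $\pi^2\le\pi\le s^2/\tau$. The normalized reserve vector has entries at most $8\tau$, and hence squared norm at most $8\tau$. The removed and added weights have disjoint supports. Therefore
$$\|w^T-w^\emptyset\|_2^2\le s^2+8\tau\pi^2\le9s^2\le144\beta^2|T|.\qquad\blacksquare$$

**Proof of Lemma 2.** If $u\in T$, then $g_T(Z)=g_T(Z')$. Adding $u$ to a witness for one matrix thus gives a witness for the other. This proves part 1.

Let $T_0$ be a witness for $Z$ with center $c$ and size $t_0\le k$. By definition,
$$V_j(T_0)\le c_j+3\eta t_0 .$$
For any $|T|\le k$, choosing $T'=T\cup T_0$ gives
$$V_j(T)\ge3\eta|T|+c_j-2\eta|T\cup T_0|\ge c_j+\eta|T|-2\eta t_0 .$$
If $t_0=0$, then $c=g_\emptyset(Z)$, and these two inequalities prove part 2.

In general, they show that a minimizing $T$ has $|T|\le5t_0$. If $5t_0+1\le k$, then $T\cup\{u\}$ is admissible. Its value is the same for $Z$ and $Z'$. This value is at most $V_j(T)+3\eta$, since the inner maximum runs over fewer sets. Hence $\hat g(Z')_j\le\hat g(Z)_j+3\eta$.

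In part 3, both matrices have witnesses of size at most $k/10+1$. Since $k\ge320$, the argument applies in both directions. $\blacksquare$

**Proof of Lemma 3.** Fix neighbors $x,x'$ and condition on the rotations. A transcript consists of the released vectors $y_t$ and the stopping pattern. It determines the iterates, and hence the matrices $Z^t(x)$ and $Z^t(x')$.

The density of a transcript is the probability of its stopping pattern at these query values, times the product of the Gaussian densities of the $y_t$. By Lemma 2(1) and (F2), the first factor changes by at most $e^{\epsilon/2}$ between $x$ and $x'$.

Now run the algorithm on $x$. A step with $\operatorname{def}(Z^t(x))>k/10$ can be completed only if some $|\nu_i|>k/40$. This has probability at most $(J+1)e^{-\epsilon k/320}\le(J+1)e^{-L}$.

For a completed step with defect at most $k/10$, put
$$D_t=O_t^\top\big(\hat g(Z^t(x))-\hat g(Z^t(x'))\big).$$
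Otherwise put $D_t=0$. Then $D_t$ is determined before $\zeta_t$ is drawn. Lemma 2(3) gives
$$\sum_t\frac{\|D_t\|_2^2}{\sigma^2}\le B:=\frac{9Jd\eta^2}{\sigma^2}=\frac{\epsilon^2}{32L}.$$
On transcripts whose completed steps all have defect at most $k/10$, the log-ratio of the Gaussian factors is at most $\sum_t\langle D_t,\zeta_t\rangle/\sigma+B/2$. The sum is sub-Gaussian with variance proxy $B$. It therefore exceeds $\epsilon/4$ with probability at most $e^{-L}$. Also $B/2\le\epsilon/4$.

The density ratio thus exceeds $e^\epsilon$ with probability at most $(J+2)e^{-L}\le\delta$. The output is a function of the transcript, so RPD is private. $\blacksquare$

## Appendix C: Proof of the Upper Bound in Theorem 2

Define the *ideal run* to be the descent that never stops and uses
$$y_t=\sum_ew^\emptyset_e\nabla f(\theta_t,X_e)+\sigma\zeta_t .$$
We bound its risk, then show that RPD coincides with it with high probability. We use $\alpha^2\ge\|w\|_2^2\ge1/N$ throughout.

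**Step 1: Risk of the ideal run.** Let $\hat F=\sum_ew_e^\emptyset f(\cdot,X_e)$, and let $\theta^*$ minimize $F_P$. The standard bound for projected stochastic subgradient descent gives
$$\mathbb E[\hat F(\bar\theta)-\hat F(\theta^*)]\le\frac2{\gamma J}+\frac{\gamma(1+d\sigma^2)}2\le3\alpha .$$

Replace $X_e$ by an independent copy and keep the same noise. Let $\Delta_t$ be the distance between the two runs at time $t$. Projections are nonexpansive and subgradients are monotone, so
$$\Delta_{t+1}^2\le\Delta_t^2+4\gamma w_e^\emptyset\Delta_t+4\gamma^2 .$$
Thus $\Delta=\max_t\Delta_t$ satisfies $\Delta^2\le4\gamma Jw^\emptyset_e\Delta+4\gamma^2J$. It follows that $\Delta\le4\gamma Jw^\emptyset_e+2\gamma\sqrt J$.

The output $\bar\theta^{(e)}$ of the second run is independent of $X_e$ and has the law of $\bar\theta$. Hence
$$
\begin{aligned}
\mathbb E[F_P(\bar\theta)-\hat F(\bar\theta)]&=\sum_ew_e^\emptyset\,\mathbb E\big[f(\bar\theta^{(e)},X_e)-f(\bar\theta,X_e)\big]\\
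&\le\frac{4\|w^\emptyset\|_2^2}\alpha+\frac2{N\alpha}\le66\alpha .
\end{aligned}
$$
Since $\mathbb E\hat F(\theta^*)=F_P(\theta^*)$, the ideal run has expected excess risk at most $69\alpha$.

**Step 2: The defect vanishes along the ideal run.** Form the matrices $Z^t$ at the ideal iterates. Fix $t$, a coordinate $j$, and a set $T$ with $1\le|T|\le2k$. Let
$$\mathcal B=\big\{|g_T(Z^t)_j-g_\emptyset(Z^t)_j|>\eta|T|\big\}.$$
The iterate $\theta_t$ depends on the data, so we bound this event by a change of measure.

Put $A=S_T\cap I$ and $G(\theta)=\mathbb E\nabla f(\theta,X_1)$. Let $\mathbb P$ be the law of the data, the rotations and $(y_1,\dots,y_J)$ in the ideal run. Let $\mathbb Q$ be their law when, in every update, the gradients of the examples in $A$ are replaced by $G$. The matrices $Z^t$ are still formed from the actual gradients.

Under $\mathbb Q$, the iterates and rotations are independent of $(X_e)_{e\in A\cup I^c}$. Given the iterates and rotations, the entries $Z^t_{ej}$ for $e\in A\cup I^c$ are i.i.d. in $[-h,h]$. The vector $w^T-w^\emptyset$ is supported on $A\cup I^c$ and sums to zero. Hoeffding's inequality and Lemma 1 give
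$$\mathbb Q(\mathcal B)\le2\exp\Big(-\frac{\eta^2|T|^2}{2h^2\cdot144\beta^2|T|}\Big)=2e^{-2L|T|}.\tag5$$

With $\zeta_i$ the noise of the modified run, define
$$D_i=\sum_{e\in A}w_e^\emptyset\big(\nabla f(\theta_i,X_e)-G(\theta_i)\big),\quad U=\sum_{i\le J}\frac{\langle D_i,\zeta_i\rangle}\sigma,\quad W=\sum_{i\le J}\frac{\|D_i\|_2^2}{\sigma^2}.$$
Then $d\mathbb P/d\mathbb Q=e^{U-W/2}$. Successive conditioning gives $\mathbb E_{\mathbb Q}e^{4U-8W}=1$. By Cauchy–Schwarz,
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\mathbb E_{\mathbb Q}\big[e^{2U-4W}e^{3W}\big]\le\big(\mathbb E_{\mathbb Q}e^{6W}\big)^{1/2}.$$

Under $\mathbb Q$ and given the iterates, $(D_1,\dots,D_J)/\sigma$ is a sum over $e\in A$ of independent centered vectors. Their norms are at most $2w_e^\emptyset\sqrt J/\sigma$. By (4), the squares of these bounds sum to at most
$$\frac{128J\beta^2k}{\sigma^2}=\frac{128k\epsilon^2}{576^2L^3}\le\frac1{24},$$
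where we used $k\le321L/\epsilon$ and $L\ge\ln16$. Fact (F3) gives $\mathbb Q\{W>v\}\le2e^{-12v}$, so $\mathbb E_{\mathbb Q}e^{6W}\le3$.

Combining this with (5) by Cauchy–Schwarz gives $\mathbb P(\mathcal B)\le2e^{-L|T|}$. A union bound over $t,j,T$ yields
$$\mathbb P\{\operatorname{def}(Z^t)>0\text{ for some }t\}\le2Jd\sum_{i\ge1}(ne^{-L})^i\le4ndN^2e^{-L}\le\frac1{4N}.$$

**Step 3: Coupling.** Run RPD and the ideal run with the same data and randomness. The rotation $O_t$ is independent of the data and the ideal iterates. By (F4), some entry is clipped along the ideal run with probability at most $2JNde^{-L}\le1/(8N)$. Some $|\nu_i|$ reaches $k/40$ with probability at most $(J+1)e^{-L}\le1/(8N)$.

Outside these two events and that of Step 2, induction on $t$ and Lemma 2(2) show that the runs coincide. The failure probability is at most $1/(2N)$, which adds at most $1/N\le\alpha$ to the risk. This proves (3).

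Finally, let $\epsilon_-=\epsilon/(6000L^{3/2})$, so that $\epsilon_-\le1/(16k)$. If $R(\epsilon_-)\ge1/2$, a constant output suffices. Otherwise, a minimizer $w$ of (1) at level $\epsilon_-$ satisfies (2) for every $\beta>b(w)$. Letting $\beta\downarrow b(w)$ in (3) gives $\mathcal E_{iid}\le70R(\epsilon_-)$. $\blacksquare$

## Appendix D: Proof of the Lower Bound in Theorem 2

Take $\Theta$ to be the unit ball, $\mathcal X=[-1,1]^d$, and $f(\theta,x)=-\langle\theta,x\rangle/\sqrt d$. For $0<\rho<1$, draw $p$ uniformly from $[-\rho,\rho]^d$. Let $P_p$ be the product distribution on $\{\pm1\}^d$ with mean $p$. The excess risk of $\theta$ is $(\|p\|_2-\langle\theta,p\rangle)/\sqrt d$, and
$$\mathbb E\|p\|_2\ge\mathbb E\|p\|_1/\sqrt d=\rho\sqrt d/2.\tag6$$
For $X_e\sim P_p$, define $Y_e\in\mathbb R^d$ by
$$Y_{ej}=\frac{\rho^2-p_j^2}{2(1-p_j^2)}(X_{ej}-p_j).$$
Given $p$, this vector is centered and has covariance at most $(\rho^4/4)I_d$. The next two lemmas are standard in fingerprinting arguments [18].

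**Lemma 4.** Let $\theta\in\Theta$ be a randomized function of independent samples $(X_e)_{e\in E}$ from $P_p$. Then $\mathbb E\langle\theta,p\rangle=\sum_{e\in E}\mathbb E\langle\theta,Y_e\rangle$.

*Proof.* Let $\phi_j(p)=\mathbb E[\theta_j\mid p]$. Differentiating the likelihood gives
$$\partial_j\phi_j(p)=\mathbb E\Big[\theta_j\sum_{e\in E}\frac{X_{ej}-p_j}{1-p_j^2}\ \Big|\ p\Big].$$
Integration by parts gives $\mathbb E[p_j\phi_j]=\mathbb E[\frac12(\rho^2-p_j^2)\partial_j\phi_j]$. Sum over $j$. $\blacksquare$

**Lemma 5.** Let $M$ be private with values in the unit ball, and let $\delta\le\epsilon/(4\sqrt d)$. Let $X$ be a random dataset, and obtain $X'$ by setting a fixed subset of $S_u$ to zero. Suppose $Y$ is a function of $X$ that is centered, is independent of $X'$, and has covariance at most $s^2I_d$. Then $\mathbb E\langle M(X),Y\rangle\le2\epsilon s$.

*Proof.* Put $\xi=\langle M(X),Y\rangle$ and $\xi'=\langle M(X'),Y\rangle$. Both are bounded in absolute value by $\|Y\|_2$. Apply privacy given $X$ and integrate the tails. This gives
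$$\mathbb E\xi_+\le e^\epsilon\mathbb E\xi'_++\delta s\sqrt d,\qquad\mathbb E\xi_-\ge e^{-\epsilon}\mathbb E\xi'_--\delta s\sqrt d .$$
By independence, $\xi'$ has mean zero and variance at most $s^2$. So $\mathbb E\xi'_+=\mathbb E\xi'_-\le s/2$. Hence $\mathbb E\xi\le s\sinh\epsilon+2\delta s\sqrt d\le2\epsilon s$. $\blacksquare$

**Step 1: A dual certificate.** In this appendix, let $\epsilon'=2\kappa\epsilon$ and $\alpha=R(\epsilon')\in[N^{-1/2},1]$. Consider the set of all $w\in\mathbb R^N$ such that
$$\|w\|_2\le\frac\alpha2,\qquad\|w_{S_u}\|_2\le\frac{\alpha\epsilon'}{2\sqrt d},\qquad\|w_{S_u}\|_1\le\epsilon'\quad\text{for all }u.$$
Every such $w$ has $\langle\mathbf 1,w\rangle\le1$. Otherwise $|w|/\|w\|_1$ would be feasible in (1) at level $\epsilon'$, with objective below $\alpha$.

Each constraint defines a closed convex set with the origin in its interior. The support function of the intersection is therefore the infimal convolution of their support functions, and the infimum is attained. So we can write
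$$\mathbf 1=v_0+\sum_uv_u+\sum_uz_u,$$
where $v_u,z_u$ are supported on $S_u$ and
$$\frac\alpha2\|v_0\|_2+\frac{\alpha\epsilon'}{2\sqrt d}\sum_u\|v_u\|_2+\epsilon'\sum_u\|z_u\|_\infty\le1 .$$

Let $C$ be the set of examples $e$ with $\sum_{u:e\in S_u}\|z_u\|_\infty\ge1/2$. The weights $2\|z_u\|_\infty$ cover $C$ fractionally, with total at most $2/\epsilon'$. By (F5), $C\subseteq S_{T_0}$ for some $T_0$ with $|T_0|\le1/\epsilon$.

On $E=[N]\setminus S_{T_0}$, every coordinate of $v_0+\sum_uv_u$ exceeds $1/2$. Divide each of these vectors coordinatewise by that sum on $E$, and set it to zero outside $E$. Keeping the same names, we obtain
$$\mathbf 1_E=v_0+\sum_uv_u,\qquad\|v_0\|_2\le\frac4\alpha,\qquad\sum_u\|v_u\|_2\le\frac{2\sqrt d}{\alpha\epsilon}.\tag7$$

**Step 2: The attack.** Let $M$ be private. Let $M'$ set the examples in $S_{T_0}$ to zero and then run $M$. Then $M'$ is private and reads only the examples in $E$. Write $\theta=M'(X)$ and $Y(v)=\sum_ev_eY_e$. Lemma 4 and (7) give
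$$\mathbb E\langle\theta,p\rangle=\mathbb E\langle\theta,Y(v_0)\rangle+\sum_u\mathbb E\langle\theta,Y(v_u)\rangle .$$
The first term is at most $\mathbb E\|Y(v_0)\|_2\le\rho^2\sqrt d\,\|v_0\|_2/2$.

Given $p$, the vector $Y(v_u)$ is independent of the examples outside $S_u$. Lemma 5 therefore bounds the term of user $u$ by $\epsilon\rho^2\|v_u\|_2$. No independence between users is needed. By (7),
$$\mathbb E\langle\theta,p\rangle\le4\rho^2\sqrt d/\alpha .$$
Take $\rho=\alpha/16$. By (6), the average excess risk of $M'$ is at least $\rho/2-4\rho^2/\alpha=\alpha/64$.

Excess risk lies in $[0,2]$, and $|T_0|\le1/\epsilon$. By (F1), the average excess risk of $M$ is at least
$$\frac\alpha{64e}-\frac{2\delta}\epsilon\ge\frac\alpha{174}-\frac\alpha{500}\ge\frac\alpha{300}.\qquad\blacksquare$$

## Appendix E: Proof of Theorem 1

**Upper bound.** Build $T$ in $k_0$ greedy steps, each adding a user with the most uncovered examples. The gains are nonincreasing. So afterwards every user has at most $|S_T|/k_0\le N\operatorname{cov}/k_0$ uncovered examples.

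Discard $S_T$ and put $F'=\frac1N\sum_{e\notin S_T}f(\cdot,x_e)$. The subgradient of $F'$ has sensitivity at most $2\operatorname{cov}/k_0$. By composition of Gaussian mechanisms, $J'$ steps of noisy projected descent are private with noise level
$$\sigma'\simeq\frac{\sqrt{J'\ln(1/\delta)}\operatorname{cov}}{k_0\epsilon}.$$
With the usual step size, the excess risk on $F'$ is $\lesssim1/\sqrt{J'}+\sigma'\sqrt{d/J'}$. Let $J'$ grow and use $k_0\ge\sqrt d/(2\epsilon)$. Finally, $F_x-F'$ is $\operatorname{cov}$-Lipschitz, so returning to $F_x$ costs at most $2\operatorname{cov}$.

**Lower bound.** Use the instance of Appendix D, and let $T$ attain $\operatorname{cov}$.

Suppose first that $k_0\ge64$. Partition $S_T$ into blocks $B_u\subseteq S_u$ for $u\in T$, and let $m_u=|B_u|/N$. Give all examples in $B_u$ the same value $X_u\sim P_p$, independently across blocks. Set all other examples to zero.

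The empirical mean is $\hat\mu=\sum_um_uX_u$, and the excess risk is $(\|\hat\mu\|_2-\langle\theta,\hat\mu\rangle)/\sqrt d$. Jensen's inequality and (6) give $\mathbb E\|\hat\mu\|_2\ge\operatorname{cov}\cdot\rho\sqrt d/2$. Lemmas 4 and 5, applied to the blocks, give
$$\mathbb E\langle\theta,p\rangle\le k_0\epsilon\rho^2\le\sqrt d\,\rho^2,\qquad\mathbb E\langle\theta,X_u-p\rangle\le2\epsilon\le2\sqrt d/k_0 .$$
At $\rho=1/4$, the average excess risk is at least $\operatorname{cov}\cdot(\rho/2-\rho^2-2/k_0)\ge\operatorname{cov}/32$.

If $k_0<64$, some user has $|S_u|/N\ge\operatorname{cov}/64$. Let $x^\pm$ equal $\pm\mathbf 1$ on $S_u$ and zero elsewhere. With $\xi=\langle\theta,\mathbf 1\rangle/\sqrt d$, the two excess risks are $(|S_u|/N)\,\mathbb E_\pm[1\mp\xi]$. Privacy gives
$$2-\mathbb E_-[1+\xi]=\mathbb E_-[1-\xi]\le e\,\mathbb E_+[1-\xi]+2\delta .$$
One of the two expectations is thus at least $1/2$, and the risk is at least $\operatorname{cov}/128$. $\blacksquare$

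## Appendix F: Proof of Theorem 3

**The construction.** Take a Sparse LPN input, and set $\epsilon=1/\lambda$ and $\delta=N^{-3}$. The users are the pairs $(i,c)\in[\lambda]\times\mathbb F_q$. For each sample, draw independent uniform $c_1,c_2,c_3\in\mathbb F_q$. Create an example owned by $(i_1,c_1),(i_2,c_2),(i_3,c_3)$, with value
$$x=\mathbb I\Big\{y=\sum_j\chi_jc_j\Big\}.$$
Let
$$p_0=\frac1q,\qquad g=\frac1{2q(q-1)^2},\qquad p_1=p_0-g .$$
Use $\Theta=[-1,1]$ and $f(\theta,x)=-\theta\,(x-\frac{p_0+p_1}2)$. Under $\mathrm{Bern}(p_0)$, any $\theta\le0$ has excess risk at least $g/2$. Under $\mathrm{Bern}(p_1)$, the same holds for any $\theta>0$.

**The minimax risk is small.** Call $H$ *balanced* if every user owns at most $6N/(\lambda q)$ examples. Each degree is binomial with mean $3N/(\lambda q)$. By a Chernoff bound, $H$ is balanced with probability $1-o(1)$.

For balanced $H$, uniform weights have $a(w)\le6/(\lambda q)$ and $b(w)\le\sqrt{6/(\lambda qN)}$. Since $L\lesssim\ln\lambda$ and $q\ge\ln^2\lambda$, condition (2) holds for large $\lambda$. Then (3) gives
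$$\mathcal E_{iid}\lesssim N^{-1/2}+L^{3/2}\sqrt{\lambda/(qN)}\lesssim N^{-1/10}\sqrt{\ln N}.$$

**An accurate efficient learner breaks the assumption.** Suppose that, for all large $\lambda$ and all balanced $H$, the algorithm $M$ has expected excess risk at most $g/40$ under both distributions. By Markov's inequality, $\mathbb P\{M>0\}\ge19/20$ under $p_0$, and $\mathbb P\{M>0\}\le1/20$ under $p_1$. Run $M$ on the constructed input.

In the null case, the values are i.i.d. $\mathrm{Bern}(p_0)$ and independent of $H$. Hence $\mathbb P\{M>0\}\ge19/20-o(1)$.

In the planted case, condition on $s$ and $H$. Let $T=\{(i,s_i):i\in[\lambda]\}$, so that $|T|=1/\epsilon$. For an example outside $S_T$, the three terms $\chi_j(s_{i_j}-c_j)$ are independent uniform nonzero elements of $\mathbb F_q$. They sum to zero with probability
$$\frac{q-2}{(q-1)^2}=\frac1q-\frac1{q(q-1)^2}.$$
Each label is uniform with probability $1/2$, so the values outside $S_T$ are i.i.d. $\mathrm{Bern}(p_1)$. Redrawing the values in $S_T$ from $\mathrm{Bern}(p_1)$ gives an i.i.d. dataset. By (F1),
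$$\mathbb P\{M>0\}\le e\big(1/20+\lambda\delta\big)+o(1)<1/5$$
for large $\lambda$.

The sign of $M$ therefore distinguishes the two cases in polynomial time with advantage above $1/2$, contradicting the assumption. So for infinitely many $\lambda$, some balanced $H$ forces excess risk above $g/40\gtrsim(\ln N)^{-6}$. $\blacksquare$
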